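# Optimal $L_p$ Error Propagation for Stationary Strategies in Two-Player Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a constant factor, how much a stationary strategy must lose when a discounted zero-sum Stochastic Game is solved by approximate greedy and evaluation steps. If these steps have errors $\epsilon'$ and $\epsilon$ in a weighted $L_p$-norm, Perolat et al. (2015) guarantee a loss of $\frac{2\gamma\epsilon+\epsilon'}{(1-\gamma)^2}$, up to concentrability coefficients. From the same steps we obtain $\frac{2\gamma\epsilon+(1+\gamma)\epsilon'}{1-\gamma}$, with coefficients that involve only discounted occupancies of stationary strategies. In the worst case, no algorithm can improve this by more than a factor of 6.

The proof uses a nested iteration whose Bellman residual is dominated on average, at every state, by the approximation errors themselves. Its number of steps is independent of the size of the game but exponential in the horizon. We therefore give two faster algorithms. One uses a greedy step for each player and reaches the optimal order in polynomial time, with a number of steps logarithmic in the number of states. The other costs as much as value iteration, keeps the usual per-step coefficients, and loses a factor logarithmic in the horizon.

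## 1. Introduction

Stochastic Games (SGs) (Shapley, 1953) model sequential decisions made against an opponent, and include Markov Decision Processes (MDPs) as the one-player case. When the Bellman operator of a game cannot be applied exactly, Approximate Dynamic Programming (ADP) replaces it by an approximate greedy step and an approximate evaluation step. Both are usually learned from samples. Their errors are therefore small on average over the states, but may be large at some states, and these states may change at each iteration.

Let $H=1/(1-\gamma)$ be the horizon. The main theorem of Perolat et al. (2015) bounds the effect of such errors on Approximate Generalized Policy Iteration (AGPI). It multiplies them by $H^2$ and by coefficients that control the state distribution at each time step under non-stationary play. The factor $H^2$ is tight for AGPI itself, already for MDPs in $L_\infty$-norm (Scherrer & Lesner, 2012; Lesner & Scherrer, 2013).

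We keep this error model and change the functions to which the two steps are applied. This removes both one factor $H$ and the per-step coefficients, and the output is still a single stationary strategy. The table gives orders of magnitude for a fixed norm. Here $C$ bounds the per-step coefficients, $D\le C$ bounds the occupancy coefficients, $A$ is the number of joint actions, and $S$ is the state space.

| | Strategy | Error amplification | Number of steps |
|---|---|---|---|
| Perolat et al. (2015) | stationary | $H^2C^{1/p}$ | $\tilde O(H)$ |
| Perolat et al. (2016a) | periodic | $HC^{1/p}$ | $\tilde O(H)$ |
| Theorem 1 | stationary | $HD^{1/p}$ | $\exp\tilde O(H)$ |
| Theorem 2 | stationary | $HD^{1/p}$ | $A\log\lvert S\rvert\cdot\mathrm{poly}(H,1/\text{accuracy})$ |
| Theorem 3 | stationary | $(H\log H)\,C^{1/p}$ | $\tilde O(H)$ |
| Proposition 1 (lower bound) | stationary | $HD^{1/p}$ | unlimited |

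### 1.1. Error Propagation in MDPs

The $L_p$ analysis of approximate value and policy iteration was developed by Munos (2007), Farahmand et al. (2010) and Scherrer et al. (2012), among others. Bounds linear in $H$ are known in several other settings.

- The output may be allowed to be non-stationary (Scherrer & Lesner, 2012).
- If every error is small at every state, the iterates can be kept monotone (Sidford et al., 2018).
- The Bellman residual can be minimized directly over a function class. Xie & Jiang (2020) obtain a linear bound with occupancy coefficients in this way. Their algorithms solve a global minimax problem, and they contrast them with iterative methods such as Fitted-$Q$, which fail to control the residual.
- Successive $Q$-functions can be averaged (Azar et al., 2011). Vieillard et al. (2020) prove a componentwise linear bound for a stationary policy by this method. They need an exact regularized greedy step and an evaluation of every action, so that only an affine map is approximated.

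In the model studied here, the errors affect the nonlinear operator itself, greedy step included.

For general nonexpansive maps, Lee (2026) shows that $K$ steps of the dual Halpern iteration of Yoon et al. (2024) amplify errors in the residual by $O(\log K)$. The errors are measured in a norm for which the map is nonexpansive, which a weighted $L_p$-norm need not be for a Bellman operator. Theorem 3 adapts that iteration. Theorems 1 and 2 use different methods and lose no logarithm.

### 1.2. Error Propagation in Stochastic Games

Patek (1997) analysed approximate policy iteration for games in $L_\infty$-norm, and Perolat et al. (2015) gave the $L_p$ analysis. Perolat et al. (2016a) obtained a linear dependence on $H$ with periodic strategies whose period is of order $H$. Perolat et al. (2016b) studied Bellman residual minimization for games. To our knowledge, no earlier algorithm turns arbitrary $L_p$-bounded greedy and evaluation errors into a stationary strategy with loss linear in $H$.

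## 2. Framework

### 2.1. Two-Player Zero-Sum Discounted Stochastic Games

The state space $S$ and the action sets $A^1(s)$, $A^2(s)$ are finite, and $\gamma\in(0,1)$. A joint action $a=(a^1,a^2)$ in state $s$ gives player 1 a reward $r(s,a)\in[-R,R]$ and leads to $s'$ with probability $P(s'|s,a)$. Player 1 maximizes the expected discounted reward and player 2 minimizes it. We set $V=HR$ and $A=\max_s|A^1(s)||A^2(s)|$.

Stationary mixed strategies are written $\mu$ for player 1 and $\nu$ for player 2. A pair induces a reward vector $r_{\mu,\nu}$, a stochastic matrix $\mathcal P_{\mu,\nu}$ and a value $v_{\mu,\nu}=(\mathcal I-\gamma\mathcal P_{\mu,\nu})^{-1}r_{\mu,\nu}$. Inequalities between functions are pointwise, and $f^\pm=\max(\pm f,0)$.

### 2.2. Bellman Operators and Minimax Equilibrium

We use the operators
$$\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}v,\qquad \mathcal T_\mu v=\min_\nu\mathcal T_{\mu,\nu}v,\qquad \hat{\mathcal T}_\nu v=\max_\mu\mathcal T_{\mu,\nu}v,$$
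$$\mathcal Tv=\max_\mu\mathcal T_\mu v=\min_\nu\hat{\mathcal T}_\nu v .$$
They are $\gamma$-contractions in $L_\infty$-norm and map $[-V,V]^S$ into itself. The fixed point $v_*$ of $\mathcal T$ is the value of the game, and $\mu_*$ denotes a strategy with $\mathcal T_{\mu_*}v_*=v_*$. The fixed point $v_\mu=\min_\nu v_{\mu,\nu}$ of $\mathcal T_\mu$ is what $\mu$ earns against a best response. The loss of $\mu$ is $v_*-v_\mu\ge0$.

### 2.3. Approximate Backups

An algorithm sees the game only through *approximate backups*. Backup $k$ takes a function $v_k\in[-V,V]^S$ and returns a strategy $\mu_k$ and a function $y_k$. Its greedy error $\epsilon'_k\geq 0$ and evaluation error $\epsilon_k$ are defined by
$$\mathcal Tv_k=\mathcal T_{\mu_k}v_k+\epsilon'_k,\qquad y_k=\mathcal T_{\mu_k}v_k+\epsilon_k. \tag{1}$$
This is one iteration of AGPI with $m=1$ application of $\mathcal T_{\mu_k}$. The errors are arbitrary: they may depend on the whole past, and two backups at the same function may give different answers. We truncate $y_k$ to $[-V,V]$, which can only reduce $|\epsilon_k|$.

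Fix a distribution $\rho$ on $S$ for the loss, and a distribution $\sigma$ of full support for the errors. Write $\|f\|_{p,\rho}=(\sum_s\rho(s)|f(s)|^p)^{1/p}$. Fix $p\in[1,\infty)$ and $q\in(1,\infty]$, let $\frac1q+\frac1{q'}=1$, and put
$$\kappa=pq',\qquad \bar\epsilon=\sup_k\|\epsilon_k\|_{\kappa,\sigma},\qquad \bar\epsilon'=\sup_k\|\epsilon'_k\|_{\kappa,\sigma},\qquad l_k=v_*-v_{\mu_k}.$$

### 2.4. Concentrability Coefficients

For any stochastic matrix $\mathcal K$, Jensen's and Hölder's inequalities give
$$\big\|\mathcal K|f|\big\|_{p,\rho}\le\big(\rho\mathcal K|f|^p\big)^{1/p}\le\Big\|\frac{d(\rho\mathcal K)}{d\sigma}\Big\|_{q,\sigma}^{1/p}\|f\|_{\kappa,\sigma}. \tag{2}$$
The per-step coefficients and their averages are, for $d\in\{0,1\}$,
$$c_q(j)=\sup_{\mu_1,\nu_1,\dots,\mu_j,\nu_j}\Big\|\frac{d(\rho\mathcal P_{\mu_1,\nu_1}\cdots\mathcal P_{\mu_j,\nu_j})}{d\sigma}\Big\|_{q,\sigma},\qquad \mathcal C_q^d=\frac1{H^2}\sum_{j\ge0}(j+1)\gamma^jc_q(j+d).$$
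In this notation, Theorem 1 of Perolat et al. (2015) gives for AGPI
$$\limsup_{k\to\infty}\|l_k\|_{p,\rho}\le \frac{2\gamma(\mathcal C_q^1)^{1/p}}{(1-\gamma)^2}\,\bar\epsilon+\frac{(\mathcal C_q^0)^{1/p}}{(1-\gamma)^2}\,\bar\epsilon'. \tag{3}$$
We shall use the occupancy coefficients
$$\mathcal D_q^d=\sup_{\mu,\nu}\Big\|\frac{d(\rho\mathcal K^d_{\mu,\nu})}{d\sigma}\Big\|_{q,\sigma},\qquad\text{where }\ \mathcal K^d_{\mu,\nu}=\frac1H\sum_{j\ge0}\gamma^j\mathcal P_{\mu,\nu}^{\,j+d}.$$
Their supremum is over stationary pairs only. By the triangle inequality,
$$H\mathcal D_q^d\le\sum_{j\ge0}\gamma^jc_q(j+d). \tag{4}$$

## 3. Stochastic Games and Nested Value Iteration (NVI)

### 3.1. Nested Value Iteration

Exact value iteration from $0$ writes $v_*$ as a sum of increments, the $i$-th of which is bounded by $\beta_i=\gamma^iR$. NVI also builds its iterates from $n$ increments with these bounds. Each increment is adjusted to reduce the observed residual $y_k-v_k$ of the *whole sum*. It is held fixed while all later increments are learned again from scratch.

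Let $n,M\ge1$ be integers. Let $\eta_i=\beta_i/(2V\sqrt M)$, and let $\Pi_i$ truncate a function to $[-\beta_i,\beta_i]$.

> **Algorithm 1 (NVI).** Run Sweep$(0,0)$, where Sweep$(i,w)$ is the following procedure.
>
> **If** $i=n$: make a backup at $w$, receive $(\mu,y)$, and return $y-w$.
>
> **Otherwise:** set $u_1=0$, and for $t=1,\dots,M$ compute
> $$G_t=\mathrm{Sweep}(i+1,\,w+u_t),\qquad u_{t+1}=\Pi_i(u_t+\eta_iG_t).$$
> Then return $\frac1M\sum_{t=1}^MG_t$.

NVI makes $K=M^n$ backups, at functions bounded by $\sum_i\beta_i\le V$. After the run it outputs $\mu_k$ for a uniformly drawn index $k$. It needs no knowledge of $p$, $q$, $\rho$, $\sigma$ or the size of the errors.

The tree of slowly updated and restarted learners is borrowed from the swap-regret algorithms of Dagan et al. (2024) and Peng & Rubinstein (2024). Each learner runs projected gradient descent (Zinkevich, 2003). We analyse it with a general convex potential, in the spirit of proximal regret (Cai et al., 2025).

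### 3.2. Error Propagation

We study the Bellman residual, the total error and the observed residual:
$$b_k=v_k-\mathcal Tv_k,\qquad e_k=y_k-\mathcal Tv_k=\epsilon_k-\epsilon'_k,\qquad g_k=y_k-v_k=e_k-b_k .$$
All three take values in $[-2V,2V]$. The first lemma holds for any backup. It is the game version of a standard argument (Munos, 2007; Xie & Jiang, 2020).

**Lemma 1.** *There are stationary strategies $\tilde\nu$ and $\bar\nu$ such that*
$$0\le l_k\le\sum_{j\ge1}\gamma^j\big(\mathcal P_{\mu_*,\tilde\nu}^{\,j}b_k^-+\mathcal P_{\mu_k,\bar\nu}^{\,j}b_k^+\big)+\sum_{j\ge0}\gamma^j\mathcal P_{\mu_k,\bar\nu}^{\,j}\epsilon'_k. \tag{5}$$
*Consequently,*
$$\|l_k\|_{p,\rho}\le\gamma H(\mathcal D_q^1)^{1/p}\big(\|b_k^+\|_{\kappa,\sigma}+\|b_k^-\|_{\kappa,\sigma}\big)+H(\mathcal D_q^0)^{1/p}\|\epsilon'_k\|_{\kappa,\sigma}. \tag{6}$$

*Proof.* Choose $\tilde\nu$ with $\mathcal T_{\mu_*,\tilde\nu}v_k=\mathcal T_{\mu_*}v_k$. Then $v_*\le\mathcal T_{\mu_*,\tilde\nu}v_*$ and $v_k\ge\mathcal T_{\mu_*,\tilde\nu}v_k+b_k$, so
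$$(\mathcal I-\gamma\mathcal P_{\mu_*,\tilde\nu})(v_*-v_k)\le-b_k. \tag{7}$$
Let $\bar\nu$ be a best response to $\mu_k$. Then $v_{\mu_k}=\mathcal T_{\mu_k,\bar\nu}v_{\mu_k}$ and $v_k\le\mathcal T_{\mu_k,\bar\nu}v_k+\epsilon'_k+b_k$, so
$$(\mathcal I-\gamma\mathcal P_{\mu_k,\bar\nu})(v_k-v_{\mu_k})\le b_k+\epsilon'_k .$$
Multiply each inequality by the corresponding nonnegative inverse $\sum_{j\geq0}\gamma^j\mathcal P^j$ and add the results. The two terms $\pm b_k$ with $j=0$ cancel, which gives (5). Applying (2) to the matrices $\mathcal K^d_{\mu,\nu}$ gives (6). $\square$

The main step is to compare $b_k$ with $e_k$. The comparison holds at each state separately, so no concentrability coefficient enters.

**Lemma 2.** *Let $\xi=M^{-1/2}+\gamma^n$. Let $\Phi:\mathbb R\to[0,\infty)$ be convex and $\Lambda$-Lipschitz, with $\Phi(0)=0$. In every run of NVI and at every state $s$,*
$$\frac1K\sum_{k=1}^K\Phi\big(b_k(s)\big)\le\frac1K\sum_{k=1}^K\Phi\big(e_k(s)\big)+2\Lambda V\sqrt\xi .$$

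*Proof.* **We first decompose the residual.** Let $u_k^i$ be the increment in use at level $i$ during backup $k$. Put $w_k^i=\sum_{j<i}u_k^j$, so that $w_k^0=0$ and $w_k^n=v_k$. Define
$$z_k^0=\mathcal T0,\qquad z_k^i=\mathcal Tw_k^i-\mathcal Tw_k^{i-1}\quad(1\le i\le n),\qquad x_k^i=\sum_{j<i}(u_k^j-z_k^j).$$
These functions have three properties.

1. We have $\|z_k^i\|_\infty\le\beta_i$. Indeed $\|\mathcal T0\|_\infty\le R$, and for $i\geq1$ contraction gives $\|z_k^i\|_\infty\le\gamma\|u_k^{i-1}\|_\infty\le\beta_i$.
2. Both $z_k^i$ and $x_k^i$ depend only on $u_k^0,\dots,u_k^{i-1}$. They therefore stay fixed throughout a call to Sweep$(i,\cdot)$.
3. We have $b_k=x_k^n-z_k^n$, because $\sum_{i=0}^nz_k^i=\mathcal Tv_k$.

From now on all functions are evaluated at $s$.

**Next we treat smooth functions.** Suppose that $\Phi$ has an $L$-Lipschitz derivative $\phi$. Since $0$ minimizes $\Phi$, we have $\phi(x_k^0)=\phi(0)=0$. By convexity and properties 1 and 3,
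$$\begin{aligned}\Phi(b_k)-\Phi(e_k)&\le\phi(b_k)(b_k-e_k)=-\phi(b_k)g_k\\&\le-\phi(x_k^n)g_k+2LV\beta_n\\&=-\sum_{i=0}^{n-1}\big[\phi(x_k^{i+1})-\phi(x_k^i)\big]g_k+2LV\beta_n.\end{aligned} \tag{8}$$

Fix a level $i<n$ and one call to Sweep$(i,\cdot)$. By property 2, $x_k^i$ and $z_k^i$ have constant values $x$ and $z$ during this call. Define
$$\Psi(u)=\Phi(x+u-z)-\Phi(x)-\phi(x)(u-z).$$
This function is convex and nonnegative, vanishes at $z$, and has an $L$-Lipschitz derivative. In particular $\Psi(0)\le L\beta_i^2/2$.

For every backup $k$ inside the $t$-th subcall, $\phi(x_k^{i+1})-\phi(x_k^i)=\Psi'(u_t)$. The returned value $G_t$ is the mean of $g_k$ over that subcall, so $|G_t|\le2V$. Hence the mean, over the whole call, of $-[\phi(x_k^{i+1})-\phi(x_k^i)]g_k$ is $-\frac1M\sum_t\Psi'(u_t)G_t$.

Since $z\in[-\beta_i,\beta_i]$, truncation moves a point towards $z$ without crossing it, and cannot increase $\Psi$. Thus
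$$\Psi(u_{t+1})\le\Psi(u_t+\eta_iG_t)\le\Psi(u_t)+\eta_i\Psi'(u_t)G_t+2L\eta_i^2V^2 .$$
Summing over $t$ and using $\Psi\geq0$ gives
$$-\frac1M\sum_{t=1}^M\Psi'(u_t)G_t\le\frac{L\beta_i^2}{2\eta_iM}+2L\eta_iV^2=\frac{2LV\beta_i}{\sqrt M}.$$
The calls at level $i$ partition the $K$ backups. Averaging (8) over $k$, and using $\sum_i\beta_i\le V$ and $\beta_n\le\gamma^nV$, we get
$$\frac1K\sum_k\Phi(b_k)\le\frac1K\sum_k\Phi(e_k)+2LV^2\xi. \tag{9}$$

**Finally we remove smoothness.** For $\tau>0$, consider the Moreau envelope $\Phi_\tau(x)=\min_{x'}\{\Phi(x')+(x-x')^2/(2\tau)\}$. It is convex and nonnegative, vanishes at $0$, and has a $(1/\tau)$-Lipschitz derivative. It also satisfies $\Phi-\tau\Lambda^2/2\le\Phi_\tau\le\Phi$. Applying (9) to $\Phi_\tau$ gives the claim with remainder $\tau\Lambda^2/2+2V^2\xi/\tau$. Take $\tau=2V\sqrt\xi/\Lambda$. $\square$

The two lemmas yield our main bound.

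**Theorem 1.** *Let $\delta=3V(M^{-1/2}+\gamma^n)^{1/(2\kappa)}$. Every run of NVI satisfies*
$$\frac1K\sum_{k=1}^K\|l_k\|_{p,\rho}\le\frac{\gamma(\mathcal D_q^1)^{1/p}}{1-\gamma}\,\big(2\bar\epsilon+\bar\epsilon'+2\delta\big)+\frac{(\mathcal D_q^0)^{1/p}}{1-\gamma}\,\bar\epsilon' .$$

*Proof.* Apply Lemma 2 to the functions equal to $(x^+)^\kappa$ and $(x^-)^\kappa$ on $[-2V,2V]$ and continued along their tangents outside. Here $\Lambda=\kappa(2V)^{\kappa-1}$. Since $\kappa\le(3/2)^\kappa$, the remainder $\kappa(2V)^\kappa\sqrt\xi$ is at most $\delta^\kappa$. Integrating against $\sigma$ gives
$$\frac1K\sum_k\|b_k^\pm\|_{\kappa,\sigma}^\kappa\le\frac1K\sum_k\|e_k^\pm\|_{\kappa,\sigma}^\kappa+\delta^\kappa .$$
Because $\epsilon'_k\ge0$, we have $e_k^+\le|\epsilon_k|$ and $e_k^-\le|\epsilon_k|+\epsilon'_k$. By Jensen's inequality, the mean of $\|b_k^+\|_{\kappa,\sigma}$ is therefore at most $\bar\epsilon+\delta$, and the mean of $\|b_k^-\|_{\kappa,\sigma}$ is at most $\bar\epsilon+\bar\epsilon'+\delta$. Now average (6) over $k$. $\square$

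**Remark 1.** As $\delta\to0$, the bound is never larger than (3). For the term in $\bar\epsilon$, (4) gives $\mathcal D_q^1\le H\mathcal C_q^1$. For the term in $\bar\epsilon'$, (4) gives $\gamma H\mathcal D_q^1+H\mathcal D_q^0\le H^2\mathcal C_q^0$, and the claim follows from the concavity of $x^{1/p}$ and $(1+\gamma)H\le H^2$. If $c_q(j)\le C$ for all $j$, the old and new bounds become
$$C^{1/p}\,\frac{2\gamma\bar\epsilon+\bar\epsilon'}{(1-\gamma)^2}\qquad\text{and}\qquad C^{1/p}\,\frac{2\gamma\bar\epsilon+(1+\gamma)\bar\epsilon'}{1-\gamma}.$$

**Remark 2.** The change of coefficients is a separate gain, as Xie & Jiang (2020) observed for MDPs. Take a deterministic cycle with $H$ states, $\rho$ a point mass and $\sigma$ uniform. Then $\mathcal C_\infty^d=H$, whereas $\mathcal D_\infty^d=1/(1-\gamma^H)<2$. Theorem 1 then improves (3) by a factor of order $H^{1+1/p}$.

**Remark 3.** The theorem averages losses, not strategies. Each $\mu_k$ is scored against its own best response, so the opponent may know which index was drawn. One can also choose the index deterministically, by minimizing the observable quantity $\|g_k\|_{\kappa,\sigma}$. Lemma 2 applied to $|x|^\kappa$ shows that this minimum is at most $2(\bar\epsilon+\bar\epsilon')+\delta$. The chosen index has $\|b_k\|_{\kappa,\sigma}\le3(\bar\epsilon+\bar\epsilon')+\delta$, and (6) applies.

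**Remark 4.** The same run gives an approximate equilibrium. Let $\nu_k$ have greedy error $\epsilon''_k=\hat{\mathcal T}_{\nu_k}v_k-\mathcal Tv_k$, and let $\bar\mu$ be a best response to it. Since $v_k\ge\mathcal T_{\bar\mu,\nu_k}v_k-\epsilon''_k+b_k$,
$$(\mathcal I-\gamma\mathcal P_{\bar\mu,\nu_k})(v_{\bar\mu,\nu_k}-v_k)\le-b_k+\epsilon''_k .$$
Use this in place of (7). Theorem 1 then holds for the duality gap $\max_\mu v_{\mu,\nu_k}-\min_\nu v_{\mu_k,\nu}$, with the additional term $H(\mathcal D_q^0)^{1/p}\sup_k\|\epsilon''_k\|_{\kappa,\sigma}$.

## 4. Faster Algorithms

NVI needs a number of levels of order at least $H$, hence exponentially many backups. This section gives two ways to avoid that cost.

### 4.1. Algorithms

**Surrogate Value Iteration (SVI).** This algorithm maintains an auxiliary game and makes its backups at the value of that game. Alternating planning with no-regret model fitting goes back to Ross & Bagnell (2012), and fitting a model through its value predictions is used by Farahmand (2018), Ayoub et al. (2020) and Vemula et al. (2023). Here no transitions are observed, and the only feedback is the perturbed value of a matrix game.

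SVI needs the greedy step to return a strategy $\nu_k$ for player 2 as well. Solving a matrix game by linear programming provides one, and in an MDP the requirement is empty. For SVI only, $\epsilon'_k$ denotes the gap $\hat{\mathcal T}_{\nu_k}v_k-\mathcal T_{\mu_k}v_k$, and $\bar\epsilon'$ is defined accordingly. This gap dominates the greedy error in (1), so Lemma 1 remains valid, and $e_k=y_k-\mathcal Tv_k$ still satisfies $|e_k|\le|\epsilon_k|+\epsilon'_k$.

Let $\Omega=\{-R,R\}\times S$. A table $\theta$ of distributions $\theta(\cdot|s,a)$ on $\Omega$ specifies a random reward and a next state, hence a game. For $\omega=(\omega_1,\omega_2)\in\Omega$, put $f_v(\omega)=\omega_1+\gamma v(\omega_2)$.

> **Algorithm 2 (SVI).** Given $K$ and $n$, let $\eta=\sqrt{2A\ln(2|S|)/K}$ and let every $\theta_1(\cdot|s,a)$ be uniform. For $k=1,\dots,K$:
>
> 1. Compute $v_k$ by $n$ steps of exact value iteration from $0$ in the game $\theta_k$.
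> 2. Set $Q_k(s,a)=\langle\theta_k(\cdot|s,a),f_{v_k}\rangle$. At each $s$, let $(\hat\mu_k,\hat\nu_k)$ be a saddle point of the matrix $Q_k(s,\cdot)$.
> 3. Make a backup at $v_k$ and receive $(\mu_k,\nu_k,y_k)$. Set $g_k=y_k-v_k$ and $\psi_k=\operatorname{sign}(g_k)\,|g_k/(2V)|^{\kappa-1}$, with $\psi_k=0$ where $g_k=0$.
> 4. At each $s$, let $\pi_k=\mu_k\otimes\hat\nu_k$ if $g_k(s)\ge0$, and $\pi_k=\hat\mu_k\otimes\nu_k$ otherwise.
> 5. Set $\theta_{k+1}(\omega|s,a)\propto\theta_k(\omega|s,a)\exp\big(\eta\,\pi_k(a|s)\,\psi_k(s)\,f_{v_k}(\omega)/V\big)$.
>
> Output $\mu_{\hat k}$, where $\hat k$ minimizes $\|g_k\|_{\kappa,\sigma}$.

The value of a matrix game is neither convex nor concave in its entries. Step 4 handles this by pairing a strategy from the backup with a strategy from the auxiliary game.

**Damped Value Iteration (DVI).** This algorithm runs approximate value iteration and then the dual Halpern iteration, with the weights used by Lee (2026). It is convenient to number its backups backwards, from $2N$ down to $0$.

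> **Algorithm 3 (DVI).** Set $v_{2N}=0$. For $i=2N,\dots,1$, make a backup at $v_i$ and set
> $$v_{i-1}=\begin{cases}y_i&\text{if }i\ge N,\\ v_i+\frac{i}{i+2}\,(y_i-y_{i+1})&\text{if }i<N.\end{cases}$$
> Make a last backup at $v_0$ and output $\mu_0$.

### 4.2. Analysis

We begin with SVI.

**Lemma 3.** *Let $\zeta_k=|\epsilon_k|+\epsilon'_k$ and $\delta=3V(\eta+\gamma^n)^{1/\kappa}$. In every run of SVI and at every state $s$,*
$$\frac1K\sum_{k=1}^K|g_k(s)|^\kappa\le\frac1K\sum_{k=1}^K\zeta_k(s)^\kappa+\delta^\kappa .$$

*Proof.* Fix $s$ and omit it from the notation. Let $\theta_*(\cdot|a)$ be a distribution on $\Omega$ whose first coordinate has mean $r(s,a)$ and whose second coordinate has law $P(\cdot|s,a)$. Put $Q_k^*(a)=\langle\theta_*(\cdot|a),f_{v_k}\rangle$. We bound $\psi_k\langle\pi_k,Q_k^*-Q_k\rangle$ from both sides.

**Upper bound.** Fix $a$. The function $h_k=\pi_k(a)\psi_kf_{v_k}/V$ is bounded in absolute value by $\pi_k(a)$. Let $E_k=\mathrm{KL}(\theta_*(\cdot|a)\,\|\,\theta_k(\cdot|a))$. By Hoeffding's lemma,
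$$\begin{aligned}E_{k+1}-E_k&=-\eta\langle\theta_*(\cdot|a),h_k\rangle+\ln\langle\theta_k(\cdot|a),\exp(\eta h_k)\rangle\\&\le-\frac\eta V\,\pi_k(a)\psi_k\big(Q_k^*(a)-Q_k(a)\big)+\frac{\eta^2}2\pi_k(a)^2 .\end{aligned}$$
Sum over $k$ and $a$. Since $E_1\le\ln(2|S|)$, $E_{K+1}\geq0$ and $\sum_a\pi_k(a)^2\le1$,
$$\frac1K\sum_k\psi_k\langle\pi_k,Q_k^*-Q_k\rangle\le V\Big(\frac{A\ln(2|S|)}{\eta K}+\frac\eta2\Big)=V\eta. \tag{10}$$

**Lower bound.** The value of the matrix $Q_k$ is the next iterate of value iteration in the auxiliary game. It is therefore within $\gamma^nR$ of $v_k$. If $g_k\ge0$, then $\pi_k=\mu_k\otimes\hat\nu_k$, and
$$\langle\pi_k,Q_k^*\rangle\ge\mathcal T_{\mu_k}v_k=y_k-\epsilon_k,\qquad\langle\pi_k,Q_k\rangle\le v_k+\gamma^nR .$$
If $g_k<0$, then $\pi_k=\hat\mu_k\otimes\nu_k$, and
$$\langle\pi_k,Q_k^*\rangle\le\hat{\mathcal T}_{\nu_k}v_k=y_k-\epsilon_k+\epsilon'_k,\qquad\langle\pi_k,Q_k\rangle\ge v_k-\gamma^nR .$$
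In both cases, as $|\psi_k|\le 1$,
$$\psi_k\langle\pi_k,Q_k^*-Q_k\rangle\ge|\psi_k|(|g_k|-\zeta_k)-\gamma^nR. \tag{11}$$

By convexity, $|g_k|^\kappa-\zeta_k^\kappa\le\kappa(2V)^{\kappa-1}|\psi_k|(|g_k|-\zeta_k)$. By (10) and (11), the mean of the right-hand side is at most $\kappa(2V)^{\kappa-1}V(\eta+\gamma^n)\le\delta^\kappa$. $\square$

Integrating Lemma 3 against $\sigma$ gives $\|g_{\hat k}\|_{\kappa,\sigma}\le\bar\epsilon+\bar\epsilon'+\delta$. Since $|b_k|\le|g_k|+\zeta_k$, we get $\|b_{\hat k}\|_{\kappa,\sigma}\le2\bar\epsilon+2\bar\epsilon'+\delta$. Inserting this in (6) proves the following bound.

**Theorem 2.** *Let $\delta=3V\big(\sqrt{2A\ln(2|S|)/K}+\gamma^n\big)^{1/\kappa}$. The stationary strategy output by SVI satisfies*
$$\|l_{\hat k}\|_{p,\rho}\le\frac{2\gamma(\mathcal D_q^1)^{1/p}}{1-\gamma}\,\big(2\bar\epsilon+2\bar\epsilon'+\delta\big)+\frac{(\mathcal D_q^0)^{1/p}}{1-\gamma}\,\bar\epsilon' .$$

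We turn to DVI. Since $\mathcal T$ can expand $L_p$ distances, we work with a family of seminorms:
$$[f]_j=\big\|\mathcal M^j|f|\big\|_{p,\rho},\qquad\text{where }\ (\mathcal Mf)(s)=\max_a\sum_{s'}P(s'|s,a)f(s').$$
These are seminorms because $\mathcal M$ is monotone and sublinear. Put $\alpha_j=c_q(j)^{1/p}$. Then
$$[f]_j\le\|f\|_\infty,\qquad[f]_j\le\alpha_j\|f\|_{\kappa,\sigma},\qquad[\mathcal Tv-\mathcal Tv']_j\le\gamma[v-v']_{j+1}. \tag{12}$$
The second inequality follows from (2), since $\mathcal M^j|f|=\mathcal P_{\mu_1,\nu_1}\cdots\mathcal P_{\mu_j,\nu_j}|f|$ for suitable pure strategies. The third follows from $|\mathcal Tv-\mathcal Tv'|\le\gamma\mathcal M|v-v'|$.

The next lemma is a counterpart of Theorem 2 of Lee (2026). Our proof is a coupling that records how many transitions each error goes through.

**Lemma 4.** *Let $\bar e=\bar\epsilon+\bar\epsilon'$. The iterates of DVI lie in $[-V,V]^S$, and for every $j\ge0$,*
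$$[b_0]_j\le\bar e\Big(\alpha_j+\sum_{t=1}^N\frac{8\gamma^t}{t+1}\,\alpha_{j+t}\Big)+2V\gamma^N .$$

*Proof.* Fix a run. The randomness below is used only in the analysis. Let $Z$ take values in $\{1,\dots,N\}$, with $\mathbb P(Z\le i)=i/(i+2)$ for $0\le i<N$. The numbers $\max(i,Z)$ and $\max(i+1,Z)$ differ exactly when $Z\le i$. Downward induction therefore gives
$$v_i=\mathbb E\big[y_{\max(i+1,Z)}\big]\qquad(0\le i<2N). \tag{13}$$
In particular the iterates are bounded by $V$.

Let $Z_0,Z_1,\dots$ be independent copies of $Z$. Set $I_0=0$, $J_0=Z_0$ and
$$I_{t+1}=\max(I_t+1,Z_{t+1}),\qquad J_{t+1}=\max(J_t+1,Z_{t+1}).$$
Then $I_t\le J_t\le N+t$, and the two sequences stay together once they meet.

**We bound the meeting time.** If $I_t<J_t$, the sequences remain apart exactly when $Z_{t+1}\le J_t$, and then $J_{t+1}=J_t+1$. Hence, with $h=\min(i+t,N)$,
$$\mathbb P(I_t\ne J_t\mid Z_0=i)=\prod_{i'=i}^{h-1}\frac{i'}{i'+2}=\frac{i(i+1)}{h(h+1)} .$$
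We have $\mathbb P(Z=i)=\frac2{(i+1)(i+2)}$ for $1\le i<N$, and $\mathbb P(Z=N)=\frac2{N+1}$. For $1\le t\le N$, separate the cases $i\le N-t$, $N-t<i<N$ and $i=N$:
$$\mathbb P(I_t\ne J_t)\le\sum_{h=t+1}^N\frac2{h(h+1)}+\frac{2(t-1)}{N(N+1)}+\frac2{N+1}=\frac2{t+1}+\frac{2(t-1)}{N(N+1)}\le\frac4{t+1}. \tag{14}$$

**We unroll the residual.** Let $\Delta_t=\mathcal Tv_{J_t}-\mathcal Tv_{I_t}$. By (13), $b_0=\mathbb E[e_{J_0}+\Delta_0]$, and for $t<N$,
$$v_{J_t}-v_{I_t}=\mathbb E\big[\Delta_{t+1}+e_{J_{t+1}}-e_{I_{t+1}}\,\big|\,Z_0,\dots,Z_t\big].$$
The two errors cancel when $I_{t+1}=J_{t+1}$. By (12) and the convexity of seminorms, $[b_0]_j\le\bar e\alpha_j+\mathbb E\big([\Delta_0]_j\big)$ and
$$\mathbb E\big([\Delta_t]_{j+t}\big)\le\gamma\,\mathbb E\big([\Delta_{t+1}]_{j+t+1}\big)+2\gamma\,\bar e\,\alpha_{j+t+1}\,\mathbb P(I_{t+1}\ne J_{t+1}).$$
Iterate for $t=0,\dots,N-1$, and use (14) and $\|\Delta_N\|_\infty\le2V$. $\square$

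By (5), $\|l_0\|_{p,\rho}\le2\sum_{j\ge1}\gamma^j[b_0]_j+\sum_{j\ge0}\gamma^j[\epsilon'_0]_j$. Insert Lemma 4, collect the coefficient of each $\gamma^j\alpha_j$, and use $\sum_{t=1}^{j-1}\frac1{t+1}\le\ln j$. This proves our last upper bound.

**Theorem 3.** *After $2N+1$ backups, the stationary strategy output by DVI satisfies*
$$\|l_0\|_{p,\rho}\le2(\bar\epsilon+\bar\epsilon')\sum_{j\ge1}(1+8\ln j)\,\gamma^jc_q(j)^{1/p}+\bar\epsilon'\sum_{j\ge0}\gamma^jc_q(j)^{1/p}+\frac{4V\gamma^{N+1}}{1-\gamma}.$$

**Remark 5.** The weight of time step $j$ grows linearly in (3) and only logarithmically here. Jensen's inequality for the geometric law gives $\sum_{j\ge1}\gamma^j\ln j\le\gamma H\ln H$. If $c_q(j)\le C$ for all $j$, then
$$\|l_0\|_{p,\rho}\le HC^{1/p}\big[2\gamma(1+8\ln H)(\bar\epsilon+\bar\epsilon')+\bar\epsilon'\big]+4HV\gamma^{N+1}.$$

### 4.3. Complexity Analysis

Fix a target $\delta\in(0,V]$ and put $B=(3V/\delta)^\kappa$.

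For NVI it suffices to take $M=\lceil4B^4\rceil$ and $n=\lceil H\ln(2B^2)\rceil$. The number of backups is $\exp(O(H\ln^2B))$, whatever the numbers of states and actions.

For SVI it suffices to take $K=\lceil8AB^2\ln(2|S|)\rceil$ and $n=\lceil H\ln(2B)\rceil$. Each iteration solves $(n+1)|S|$ matrix games and performs $O(nA|S|^2)$ other operations. For fixed $\kappa$, the total is polynomial in $|S|$, $A$, $H$ and $V/\delta$. SVI thus suits games whose dynamics are unknown but whose states can be enumerated.

For DVI, $N=\lceil H\ln(3V/\delta)\rceil$ makes the last term of Theorem 3 at most $2H\delta$. The number of backups is of the same order as for approximate value iteration.

NVI and DVI never enumerate the states, since each iterate at $s$ is computed from the earlier answers at $s$ alone. When those answers come from a regression, the iterates need not belong to the hypothesis space. The errors in our bounds are those made at the functions actually queried.

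## 5. A Matching Lower Bound

A standard indistinguishability argument shows that Theorem 1 has the right dependence on the horizon, the coefficients and both errors.

**Proposition 1.** *Fix $\gamma$, $p$, $q$, a number $U\ge4$ and error levels $\bar\epsilon,\bar\epsilon'\geq0$. There are distributions $\rho,\sigma$ and four games, each with backups whose errors are within these levels, such that $c_q(j)\le U^{1/q'}$ and $\mathcal D_q^d\le U^{1/q'}$ for all $j$ and $d$, and the following holds. Every algorithm, randomized or not and with any number of backups, outputs on one of the games a strategy $\mu$ with*
$$\mathbb E\,\|v_*-v_\mu\|_{p,\rho}\ge\Big(\frac U3\Big)^{1/\kappa}\,\frac{\gamma\bar\epsilon+\bar\epsilon'}{1-\gamma}.$$

*Proof.* The states are $0$, $+1$, $-1$ and an isolated absorbing state with reward zero. Let $\rho$ be the point mass at $0$. Let $\sigma$ give mass $1/U$ to each of the first three states.

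Player 2 has one action. In the first three states, player 1 chooses $(a,a')\in\{\pm1\}^2$. State $0$ leads to state $a$, and the states $\pm1$ are absorbing. Put $\lambda=(U/3)^{1/\kappa}\bar\epsilon$ and $\lambda'=(U/3)^{1/\kappa}\bar\epsilon'$. The four games are indexed by signs $\chi,\chi'$, and the reward in $s\in\{0,\pm1\}$ is $\chi\lambda s+\chi'\lambda'a'$.

Every reachable distribution has density at most $U$ with respect to $\sigma$. This density has $L_q(\sigma)$-norm at most $U^{1/q'}$, which bounds the coefficients.

At a function $v$, let the backup return the strategy that picks $a$ maximizing $v(a)$ and draws $a'$ uniformly. Let $y$ be $\gamma$ times the value of $v$ at the next state. On the first three states the evaluation error is at most $\lambda$ in absolute value and the greedy error is $\lambda'$. Both errors vanish on the fourth state. Their norms are thus at most $\bar\epsilon$ and $\bar\epsilon'$.

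These answers do not depend on $(\chi,\chi')$, so neither does the law of the output. For any fixed $\mu$, the mean of $v_\mu(0)$ over the four games is $0$. In each game, $v_*(0)=H(\gamma\lambda+\lambda')$. The expected loss is therefore at least $H(\gamma\lambda+\lambda')$ in one of them. $\square$

For games with $\mathcal D_q^d\le U^{1/q'}$, the limit of the bound in Theorem 1 is at most $2HU^{1/\kappa}(\gamma\bar\epsilon+\bar\epsilon')$. The upper and lower bounds thus differ by a factor of at most $2\cdot3^{1/\kappa}\le6$. Since player 2 has a single action in the construction, the proposition also covers the backups used by SVI.

## 6. Conclusion and Perspectives

With greedy and evaluation errors bounded in a weighted $L_p$-norm, the best achievable loss of a stationary strategy is of order $(\mathcal D_q)^{1/p}(\gamma\bar\epsilon+\bar\epsilon')/(1-\gamma)$, where $\mathcal D_q$ bounds the occupancy coefficients. The second factor $1/(1-\gamma)$ and the per-step coefficients in the theorem of Perolat et al. (2015) can both be removed, without resorting to non-stationary strategies.

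Each of our algorithms has a cost. NVI uses exponentially many backups, SVI works with tables over the state space, and DVI keeps the per-step coefficients and a factor $\log H$. We do not know whether a method that treats each state separately can reach the optimal order with polynomially many backups, independently of the size of the game. Our algorithms also use one-step evaluations, and we leave open the case where only $m$-step evaluations with $m>1$ are available.
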